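# How many moments can the Multilevel Monte Carlo Maximum Entropy method match?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilevel Monte Carlo estimates of moments are the moments of a signed measure, so the Maximum Entropy problem built on them is solvable only up to a random order $R_*$. We determine the size of $R_*$ for three classes of level hierarchies. We assume a target density bounded above and below on its supporting interval, almost sure bounds on the discretization error, and the standard sample sizes, of order $M$ on the coarsest level.

If the levels have no atoms and one of them overshoots the support, then $R_*/\ln M$ converges to an explicit constant. On an interval containing all possible samples, a Kullback-Leibler error $\varepsilon$ then costs at least $\exp(c\varepsilon^{-1/2})$, whereas single level sampling has polynomial cost for densities that are Lipschitz on their support. If no level overshoots, $R_*$ is at least of the order of an explicit power of $M$, and this power is attained. For continuous densities and regular hierarchies whose error vanishes at the end points, $R_*$ is determined up to a constant factor by a single pair of samples. The resulting formula is asymptotically exact in an explicit range of the rate parameters.

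*Keywords:* Multilevel Monte Carlo method, Maximum Entropy method, truncated moment problem, admissible moments, Hankel matrices

*2020 MSC:* 65C05, 44A60, 41A17, 62G07

## 1. Introduction

The Multilevel Monte Carlo (MLMC) method of Heinrich [1] and Giles [2] corrects an average of many coarse samples by averages of differences between consecutive levels. Bierig and Chernov [3] proposed to estimate $R$ moments of an observable in this way and to recover its density by the Maximum Entropy (ME) method. Building on Barron and Sheu [4], they proved error and complexity bounds for densities that are smooth and positive on the whole computational interval. A different multilevel approach to densities is developed in [5].

The differences that make MLMC cheap put negative weights on some samples. Every run therefore has a last order $R_*$ at which the estimated moments are admissible, that is, belong to some probability density. Beyond this order the ME method has no output. We ask how large $R_*$ is and what determines it.

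The closest earlier result is [3, Theorem 2]. It guarantees existence with high probability when the mean square error of the moments is small, and so bounds $R_*$ from below. A related defect is known for multilevel covariance estimators, which can be indefinite; remedies are given by Hoel, Law and Tempone [6] and by Maurais et al. [7]. We know of no earlier nontrivial upper bound or asymptotic formula for $R_*$.

The usual variance and cost rates $\beta$ and $\gamma$ turn out not to determine $R_*$. The behaviour of the levels at the ends of the support is decisive. Let the target density be bounded above and below on its support $[-1,1]$, let the discretization errors obey almost sure bounds, and use the sample sizes of [3], of order $M$ on the first level. We prove the following.

- If the levels have no atoms and reach out to a largest modulus $b>1$, then $R_*/\ln M\to 1/(2\operatorname{arcosh}b)$ in probability (Theorem 1). One overshooting level suffices, however accurate the others are. This can make MLMC-ME exponentially more expensive than its single level counterpart (Corollary 1).
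- If all levels stay in $[-1,1]$, then $R_*$ is at least of order $M^{\beta/(4\beta+2\gamma)}$. This is the exact order when the levels have uniformly bounded densities and fall short of an end point by the size of their error (Theorem 2).
- Suppose the density is continuous and the error vanishes at $\pm1$ in the sense of Assumption 3. For $\gamma>2\beta/3$, with the minimum taken over all sampled pairs $(x,y)$ of fine and coarse values on all levels $\ell\ge2$,
$$R_*^2=(1+o_{\mathbb P}(1))\;4\sqrt3\,\pi\,\min\frac{M_\ell\,\rho(x)(1-x^2)}{|x-y|}.$$
Here $\rho$ is the density and $M_\ell$ is the sample size on level $\ell$. For smaller $\gamma$, clusters of pairs can divide the constant by an explicit integer (Theorem 3).

The first result does not contradict [3, Theorem 5], where the support fills the computational interval. It concerns an interval enlarged to accommodate the samples, as is done in [3, Section 5.4].

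Section 2 fixes the setting and Section 3 provides a priori estimates. The three theorems are proved in Section 4. Section 5 works out examples, including a test problem from [3].

We write $f\lesssim g$ if $f\le Cg$ with $C$ independent of the approximation parameters, and $f\asymp g$ if also $g\lesssim f$. Limits refer to the number of levels $L\to\infty$, and "with high probability" (w.h.p.) means with probability tending to one. The relation $Z\asymp_{\mathbb P}z$ means that $Z/z$ and $z/Z$ are bounded in probability. The space of polynomials of degree at most $R$ is $\mathcal P_R$, and $T_j$ is the Chebyshev polynomial of degree $j$. Norms $\|f\|_p$ of polynomials are taken over $[-1,1]$.

## 2. Preliminaries

### 2.1. Multilevel Monte Carlo moments

The following two assumptions are in force throughout.

**Assumption 1.** *The random variable $X$ has a density $\rho$ with support $[-1,1]$, and $0<c_1\le\rho\le c_2$ there. The ME problem is posed on a fixed compact interval $I\supseteq[-1,1]$.*

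**Assumption 2.** *Let $\beta,\gamma>0$, $N_1\ge1$ and $1<\underline c\le N_\ell/N_{\ell-1}\le\bar c$. A sample of the approximation $X_\ell$ has cost $\asymp N_\ell^\gamma$, and almost surely*
$$|X_\ell-X|\lesssim h_\ell:=N_\ell^{-\beta/2}.$$

This is the almost sure version of the mean square condition [3, (23)]. Put $\theta=\gamma/\beta$ and $a=1+\theta$. We use the sample sizes from the proof of [3, Theorem 5]:
$$M_\ell=\lceil Mh_\ell^a\rceil,\qquad M\asymp\begin{cases}h_L^{-2},&\theta<1,\\ Lh_L^{-2},&\theta=1,\\ h_L^{-a},&\theta>1.\end{cases}\tag{1}$$
The total sampling cost satisfies $\mathcal C\gtrsim M$, and in all three cases
$$M_\ell\asymp Mh_\ell^a,\qquad \ln M\asymp L\asymp\ln(1/h_L),\qquad M_Lh_L\to0,\qquad\sum_{\ell\le L}\frac{h_\ell^2}{M_\ell}\lesssim h_L^2.\tag{2}$$

Let $\delta_1f=f(X_1)$ and $\delta_\ell f=f(X_\ell)-f(X_{\ell-1})$ for $\ell\ge2$. Let $\nu_\ell(f)$ be the average of $M_\ell$ independent copies of $\delta_\ell f$, with the same samples for all $f$ and independent samples on different levels. The multilevel estimator is the signed measure
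$$\nu=\nu_1+\dots+\nu_L,\qquad\nu(1)=1.$$
We also write $\rho(f)=\int f\rho\,dx$.

### 2.2. Maximum Entropy method and admissibility

Let $\sigma$ be a compactly supported signed measure with $\sigma(1)=1$. Its ME solution of order $R$ is a density $e^\psi$ on $I$ such that $\psi\in\mathcal P_R$ and $\int_Ife^\psi=\sigma(f)$ for all $f\in\mathcal P_R$. We denote it by $\rho_R$ for $\sigma=\rho$ and by $\tilde\rho_R^{\rm ML}$ for $\sigma=\nu$. The error is measured by $D_{\rm KL}(\rho\|e^\psi)=\rho(\ln\rho-\psi)$. The following criterion is classical, cf. [8, 9].

**Lemma 1.** *The ME solution exists if and only if $\sigma(f)>0$ for every nonzero $f\in\mathcal P_R$ that is nonnegative on $I$. Its logarithm is then the unique minimizer of $\Phi(\psi)=\int_Ie^\psi-\sigma(\psi)$ over $\mathcal P_R$.*

*Proof.* Necessity is clear. Conversely, $\Phi$ is strictly convex, and $\Phi(sf)\to\infty$ as $s\to\infty$ for every $f\ne0$. Indeed, the growth is exponential if $f$ is positive somewhere on $I$, and otherwise $-\sigma(f)>0$. So $\Phi$ has a unique critical point, and $\Phi'=0$ is the system of moment equations. □

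We define $R_*$ as the largest $R$ for which $\tilde\rho_R^{\rm ML}$ exists. It is finite because $\nu$ has finite support. By Lemma 1 the solution exists exactly for $R\le R_*$.

## 3. A priori estimates

### 3.1. Existence and stability

For $R\ge1$ define
$$\|\sigma\|_R=\sup\{|\sigma(f)|:f\in\mathcal P_R,\ \|f\|_1\le1\}.$$
The inequality $\|f\|_\infty\le2^{-1/2}(R+1)\|f\|_2$, see [3, (12)], and the bound $2\|f\|_\infty$ on the Chebyshev coefficients of $f\in\mathcal P_R$ give
$$\|f\|_\infty\le\tfrac12(R+1)^2\|f\|_1,\qquad\|\sigma\|_R\le(R+1)^2\sum_{j\le R}|\sigma(T_j)|.\tag{3}$$

**Lemma 2.** *If $\sigma(1)=1$ and $\eta:=\|\sigma-\rho\|_R/c_1\le\frac12$, then the ME solution $e^\psi$ for $\sigma$ exists and*
$$D_{\rm KL}(\rho\|e^\psi)\le3D_{\rm KL}(\rho\|\rho_R)+C\eta .$$

*Proof.* We have $|\sigma(f)-\rho(f)|\le\eta\,\rho(|f|)$ on $\mathcal P_R$, so Lemma 1 gives existence. Every density $e^g$ on $I$ satisfies
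$$\rho(|g|)\le2\rho(e^g)-\rho(g)\le C+D_{\rm KL}(\rho\|e^g).$$
Let $D$ and $D_R$ be the divergences on the left and right of the assertion. Minimality of $\psi$ gives $\sigma(\psi)\ge\sigma(\ln\rho_R)$. Hence
$$D-D_R\le(\rho-\sigma)(\ln\rho_R-\psi)\le\eta(2C+D+D_R),$$
and rearranging finishes the proof. □

### 3.2. Localized polynomials

We use a standard construction of localized kernels, cf. [10]. A function has *type $\lambda$* if its Fourier transform $\hat u(\xi)=\int u(s)e^{-i\xi s}ds$ is supported in $[-\lambda,\lambda]$. For a fixed real Schwartz function $u$ of type $\lambda$ and $\tau\in[0,\pi]$ put
$$u_\tau(\cos t)=\sum_{n\in\mathbb Z}\big[u(R(t-\tau+2\pi n))+u(R(-t-\tau+2\pi n))\big].$$
By Poisson summation, $u_\tau$ is an algebraic polynomial of degree at most $\lambda R$. For all fixed $m,K$,
$$\Big|\frac{d^m}{dt^m}u_\tau(\cos t)\Big|\lesssim R^m(1+R|t-\tau|)^{-K},\qquad t\in[0,\pi].\tag{4}$$
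Let $\Delta(x)=R^{-1}\sqrt{1-x^2}+R^{-2}$.

**Lemma 3.** *(a) With $y=\cos\tau$, for all $x\in[-1,1]$,*
$$|u_\tau(x)|+\Delta(y)|u_\tau'(x)|\lesssim\Big(1+\frac{|x-y|}{\Delta(y)}\Big)^{-2},\qquad|u_\tau'(x)|\lesssim\frac{\Delta(y)}{\Delta(x)^2}.\tag{5}$$

*(b) Let $u$ be even and of type $2$, with $\hat u=\pi/2$ on $[-1,1]$. Put $\tau_j=j\pi/(2R)$, $\phi_j=u_{\tau_j}$ and $\Delta_j=\Delta(\cos\tau_j)$. Then*
$$\|\sigma\|_R\lesssim\max_{0\le j\le2R}|\sigma(\phi_j)|/\Delta_j.\tag{6}$$

*Proof.* (a) Let $x=\cos t$, $U(t)=u_\tau(\cos t)$ and $d=1+R|t-\tau|$. We have $u_\tau'(x)=-U'(t)/\sin t$ and $U'(0)=U'(\pi)=0$. Use (4) with $m=1$ if $\sin t\ge1/R$, and with $m=2$ otherwise. This gives $|u_\tau'(x)|\lesssim\Delta(x)^{-1}d^{-K}$. Now (5) follows from the elementary bounds $d^{-1}\le\Delta(x)/\Delta(y)\le d$ and $|x-y|\le\Delta(y)d^2$.

(b) Let $f\in\mathcal P_R$ and $F(t)=f(\cos t)$. Poisson summation yields $F(t)=\sum_{j\in\mathbb Z}F(\tau_j)u(R(t-\tau_j))$. Thus $f=\sum_{j=0}^{2R}F(\tau_j)\phi_j$, with the first and last terms halved. Also $F(\tau_j)=\frac{2R}\pi\int_0^\pi F(t)\phi_j(\cos t)\,dt$. By (4), the comparison of $\Delta(x)$ with $\Delta(y)$, and (3),
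$$\sum_j\Delta_j|F(\tau_j)|\lesssim R\int_0^\pi|F(t)|\Delta(\cos t)\,dt\lesssim\|f\|_1+R^{-2}\|f\|_\infty\lesssim\|f\|_1.$$
The second step splits the integral at $\sin t=1/R$. This proves (6). □

**Lemma 4.** *Suppose $|X_\ell|\le1$ for all $\ell$, and let $\phi$ satisfy the first bound in (5). Write $\Delta=\Delta(y)$. Then for $1\le p\le2$,*
$$\mathbb E|\phi(X_\ell)-\phi(X)|^p+\mathbb E|\delta_\ell\phi|^p\lesssim\min(h_\ell,\,h_\ell^p\Delta^{1-p}).$$

*Proof.* If $h_\ell\le\Delta$, the mean value theorem gives
$$|\phi(X_\ell)-\phi(X)|\lesssim(h_\ell/\Delta)(1+|X-y|/\Delta)^{-2}.$$
If $h_\ell>\Delta$, then $|\phi(X_\ell)|+|\phi(X)|\lesssim(1+|X-y|/h_\ell)^{-2}$. Integration against $\rho\le c_2$ bounds the first term. The second follows by the triangle inequality for $\ell\ge2$. For $\ell=1$ the right-hand side is $\asymp1$. □

### 3.3. A sharp inequality for nonnegative functions

Put $\Gamma=4\sqrt3\,\pi$. The next lemma is the analogue on the line of an inequality of Egerváry and Szász [11] for nonnegative trigonometric polynomials.

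**Lemma 5.** *Every Schwartz function $g\ge0$ of type $\lambda$ satisfies $|g'|\le\Gamma^{-1}\lambda^2\int_{\mathbb R}g$. For every $\eta>0$ there is a real Schwartz function $v$ of type $\frac12$ with $\int_{\mathbb R} v^2=1$ and $2v(0)v'(0)\ge(1-\eta)/\Gamma$.*

*Proof.* By the Fejér-Riesz-Akhiezer factorization [12, Section 7.5], $g=|v|^2$ with $v\in L^2(\mathbb R)$ of type $\lambda/2$. On the space of such $v$, the functionals $v(0)$ and $v'(0)$ have real, mutually orthogonal representers. Their squared norms are $\lambda/(2\pi)$ and $\lambda^3/(24\pi)$. Hence
$$|g'(0)|\le2|v(0)v'(0)|\le\Gamma^{-1}\lambda^2\int|v|^2 ,$$
and translation gives the first claim. Equality holds for the sum of the two normalized representers. Approximating this sum in $L^2$ by real Schwartz functions of the same type gives the second claim. □

## 4. The number of admissible multilevel moments

### 4.1. Levels that overshoot the support

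**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, the laws of the $X_\ell$ have no atoms, and $b:=\sup_\ell\operatorname{ess\,sup}|X_\ell|>1$. Then, with the sample sizes (1),*
$$\frac{R_*}{\ln M}\to\frac1{2\operatorname{arcosh}b}\qquad\text{in probability.}$$

*Proof.* Let $G=\operatorname{arcosh}b$. For a small $\eta>0$, put $b'=\cosh\eta<b$ and choose $n$ such that $|X_\ell|\le b'$ for all $\ell\ge n$. Constants may depend on $\eta$ and $n$.

*Lower bound.* Let $R=\lfloor r\ln M\rfloor$ with $0<r<1/(2G)$. For $j\le R$ we have $|T_j|\le e^{RG}$ on $[-b,b]$. Markov's inequality for polynomials gives $|T_j'|\le R^2e^{R\eta}$ on $[-b',b']$. Use the first bound on the levels $\ell\le n$, and the second on the other levels and the bias. By (2) and (3),
$$\mathbb E\|\nu-\rho\|_R\lesssim R^5\big(e^{RG}M^{-1/2}+e^{R\eta}h_L\big).$$
This tends to zero if $\eta$ is small. Lemma 2 gives $R_*\ge R$ w.h.p.

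*Peak polynomials.* Now let $r>1/(2G)$ and take $\eta$ with $r(G-2\eta)>\frac12$. For $d\in\mathbb N$ and $z>1$ define
$$c(z)=z^2+\frac{2zT_d(z)}{T_d'(z)},\qquad g_z(x)=T_d(x)\,(c(z)-x^2),\qquad q_z=\frac{g_z^2}{g_z(z)^2}.$$
The polynomial $q_z$ is even and has degree $D=2d+4$. All zeros of $g_z$ are real, so $\ln g_z$ is strictly concave on $[1,\sqrt{c(z)})$. Since $g_z'(z)=0$, its unique maximum there is at $z$.

We have $g_b(b)\gtrsim e^{dG}/d$, while $|g_b|\lesssim e^{d\eta}$ on $[-b',b']$. Fix $d$ so large that $q_b<e^{-D(G-2\eta)}$ on $[-b',b']$. Because $c(b)>b^2$, continuity shows that for all $z\le b$ close to $b$,
$$q_z\le e^{-D(G-2\eta)}\ \text{ on }[-b',b'],\qquad q_z<1=q_z(\pm z)\ \text{ on }[-b,b]\setminus\{\pm z\}.\tag{7}$$

Some level $j<n$ has $\operatorname{ess\,sup}|X_j|=b$. As there are no atoms, $b$ is not isolated in the support of $|X_j|$. For any $K$ we can therefore choose distinct points $z_1,\dots,z_K$ of this support satisfying (7). Put $m=\lfloor r\ln M/D\rfloor$ and $f_i=q_{z_i}^m$. These are squares of degree at most $r\ln M$. By (7),
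$$\nu(f_i)=W_i+O(LM^{-r(G-2\eta)}),\qquad W_i:=\sum_{\ell\le n}\big(\nu_\ell(f_i)-\mathbb E\nu_\ell(f_i)\big).\tag{8}$$

*Signs of the fluctuations.* Let $v_i^2=\sum_{\ell\le n}\mathbb E(\delta_\ell f_i)^2$. By telescoping, $v_i^2\gtrsim\mathbb Ef_i(X_j)^2\ge e^{-o(m)}$, since $z_i$ lies in the support of $|X_j|$. For a neighbourhood $U$ of $\{\pm z_i\}$, (7) and the Cauchy-Schwarz inequality give
$$|\mathbb E\delta_\ell f_i|\le e^{-c_Um}+v_i\,\mathbb P(X_{\ell'}\in U\text{ for some }\ell'\le n)^{1/2},\qquad\ell\le n .$$
The probability tends to zero as $U$ shrinks, so $\mathbb E\delta_\ell f_i=o(v_i)$. Consequently
$$s_i^2:=\operatorname{Var}W_i\asymp v_i^2/M=M^{-1+o(1)}.$$

For $i\ne i'$ we have $\delta_\ell f_i\,\delta_\ell f_{i'}\le2\max_{[-b,b]}f_if_{i'}\le2e^{-cm}$. Hence $\operatorname{Cov}(W_i,W_{i'})\le o(s_is_{i'})$. The independent summands of $W_i$ are $O(1/M)=o(s_i)$, and the remainder in (8) is also $o(s_i)$.

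By Lindeberg's theorem, every subsequential limit of $(\nu(f_i)/s_i)_{i\le K}$ is a centred Gaussian vector with unit variances and nonpositive correlations. By Slepian's inequality [13], such a vector lies in $[0,\infty)^K$ with probability at most $2^{-K}$. Lemma 1 gives $\limsup\mathbb P(R_*\ge r\ln M)\le2^{-K}$, and $K$ is arbitrary. □

**Corollary 1.** *Suppose that the assumptions of Theorem 1 hold and $I\ne[-1,1]$, as is the case if $I$ contains the ranges of all $X_\ell$.*

*(a) W.h.p., $D_{\rm KL}(\rho\|\tilde\rho_R^{\rm ML})\gtrsim(\ln\mathcal C)^{-2}$ for all $R\le R_*$. Thus for small $\varepsilon$, an error at most $\varepsilon$ with probability at least $\frac12$ requires $\mathcal C\ge\exp(c\varepsilon^{-1/2})$, even if $R$ is chosen from the data.*

*(b) If $\rho$ is Lipschitz on $[-1,1]$, the single level ME method on $I$ attains an error $O_{\mathbb P}(\varepsilon)$ at cost $O(\varepsilon^{-8-12\theta})$.*

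*Proof.* (a) By Theorem 1 it suffices to show that $D:=D_{\rm KL}(\rho\|e^\psi)\gtrsim(R+1)^{-2}$ for every density $e^\psi$ on $I$ with $\psi\in\mathcal P_R$. The spaces $\mathcal P_R$ are nested, so we may take $R$ large. We may also assume that $J=[-1,1+R^{-2}]\subset I$ and $D\le R^{-2}$.

Since $D\ge\int_I(\sqrt\rho-e^{\psi/2})^2$, we have $c_1/4\le e^\psi\le4c_2$ on $J$ outside a set of measure $O(R^{-2})$. The Remez inequality [14, Section 5.1] states that a polynomial in $\mathcal P_R$ of modulus at most $1$ on a fraction $1-s$ of an interval has modulus at most $T_R(\frac{1+s}{1-s})$ on all of it. Hence $|\psi|\lesssim T_R(1+CR^{-2})\lesssim1$ on $J$, and
$$D\ge\int_1^{1+R^{-2}}e^\psi\gtrsim R^{-2}.$$

(b) Let $R=\lceil1/\varepsilon\rceil$ and choose $L$ with $h_L\asymp R^{-6}$. Let $\sigma$ be the empirical measure of $R^8$ samples of $X_L$. For $j\le R$ and $|x|\le1+Ch_L$ we have $|T_j(x)|\lesssim1$ and $|T_j'(x)|\lesssim R^2$. So (3) gives
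$$\mathbb E\|\sigma-\rho\|_R\lesssim R^3(R^2h_L+R^{-4})\lesssim R^{-1}.$$
The cost is $\asymp R^{8+12\theta}$.

By Lemma 2 it remains to bound the truncation error. Extend $\ln\rho$ from $[-1,1]$ to a Lipschitz function on $I$. By Jackson's theorem some $g\in\mathcal P_R$ approximates it uniformly within $O(1/R)$. Put $\psi=g-T_n^2/R$ with $n=\lfloor R/2\rfloor$. Since $|T_n(x)|\ge n^2(|x|-1)$, the integral of $e^\psi$ over $I\setminus[-1,1]$ is $O(R^{-3/2})$. By the minimality in Lemma 1,
$$D_{\rm KL}(\rho\|\rho_R)\le\rho(\ln\rho-\psi)+\ln\int_Ie^\psi\lesssim R^{-1}.\qquad\square$$

We have not tried to optimize the exponent in (b).

### 4.2. Levels contained in the support

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $|X_\ell|\le1$ for all $\ell$. Use the sample sizes (1) and put $H=M^{-1/(1+a)}$.*

*(a) For all $R\ge1$ we have $\mathbb P(R_*<R)\lesssim R^2H$. If $R^2H\to0$, then*
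$$D_{\rm KL}(\rho\|\tilde\rho_R^{\rm ML})\le3D_{\rm KL}(\rho\|\rho_R)+o_{\mathbb P}(1).$$

*(b) If moreover the $X_\ell$ have uniformly bounded densities and $X_\ell\le1-c_0h_\ell$ for all $\ell$ and some $c_0>0$, then*
$$R_*\asymp_{\mathbb P}H^{-1/2}=M^{\beta/(4\beta+2\gamma)}.$$

*Proof.* Note that $h_L/H\to0$ by (2).

(a) Fix $p\in(1,2)$ slightly larger than $1+1/a$, so that $1<a(p-1)<p$. Independent centred variables satisfy $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$, see [15]. With Lemma 4,
$$\mathbb E\Big|\frac{(\nu-\mathbb E\nu)(\phi_j)}{\Delta_j}\Big|^p\lesssim\frac{M^{1-p}}{\Delta_j^p}\sum_\ell h_\ell^{-a(p-1)}\min(h_\ell,h_\ell^p\Delta_j^{1-p})\lesssim\Big(\frac H{\Delta_j}\Big)^{(1+a)(p-1)}.$$
Indeed, by the choice of $p$ the terms decrease geometrically on both sides of $h_\ell=\Delta_j$.

We have $\Delta_j\asymp(1+\min(j,2R-j))/R^2$ and $(1+a)(p-1)>1$. So the sum of these bounds over $j$ is $O((R^2H)^{(1+a)(p-1)})$. Lemma 4 with exponent $1$ bounds the bias by $|(\mathbb E\nu-\rho)(\phi_j)|/\Delta_j\lesssim R^2h_L$. For $R^2H\le1$, (6) now gives $\mathbb E\|\nu-\rho\|_R^p\lesssim R^2H$. Both claims follow from Lemma 2.

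(b) Only the upper bound remains. Fix $m$ such that $|X_{n+m}-X|\le c_0h_n/4$ for all $n$. Given $B\ge1$, choose $n$ with $h_n\asymp BH$. If $X>1-c_0h_n/2$, then $X_{n+m}-X_n\ge c_0h_n/4$. So for some $\ell\in(n,n+m]$ the event
$$E=\{X>1-c_0h_n/2,\ \ X_\ell-X_{\ell-1}\ge c_0h_n/(4m)\}$$
has probability $\asymp h_n$. For large $L$ we have $\ell\le L$ and $M_\ell\,\mathbb P(E)\asymp B^{1+a}$.

Let $R=\lceil AH^{-1/2}\rceil$ with $A$ large. Condition on one specified sample of level $\ell$, and suppose it lies in $E$. Write $x$ and $y=\cos\tau$ for its fine and coarse values. Then $w:=\Delta(y)\le C_BH/A$.

Take $f=u_\tau^2\in\mathcal P_R$, where $u\ge0$ has type $\frac12$ and $u(0)=1$. Then $f(y)\ge1$, and $f$ satisfies the first bound in (5), so $f(x)\le C_BA^{-2}$. For large $A$ this sample therefore contributes at most $-1/(2M_\ell)\le-c_BH$ to $\nu(f)$.

All other samples are independent of $f$. Since the densities are bounded, the levels below $\ell$ together contribute a term with mean $\mathbb Ef(X_{\ell-1})\lesssim w$ and variance $\lesssim\sum_{\ell'<\ell}w/M_{\ell'}\lesssim wH$. By the density bound and Lemma 4, the remaining samples contribute a term with absolute mean
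$$\lesssim\sum_{\ell'\ge\ell}\min(w,h_{\ell'})\le\sum_{\ell'\ge\ell}\sqrt{wh_{\ell'}}\le C_B\sqrt{wH}.$$
Thus the conditional probability of $\nu(f)\ge0$ is at most $C_BA^{-1/2}$. A union bound over the samples of level $\ell$ gives
$$\mathbb P(R_*\ge R)\le e^{-M_\ell\mathbb P(E)}+M_\ell\,\mathbb P(E)\,C_BA^{-1/2}.$$
Choose first $B$ and then $A$ large. □

**Remark 1.** Theorem 2 and Lemma 7 of [3] give existence w.h.p. for $R=o(h_L^{-2/(\delta+3)})$ when $\ln\rho\in H^s(I)$, $s>1$. Here $\delta$ is the exponent in [3, Assumption 3]. The value $\delta=5$ from [3, Proposition 1] gives $R=o(h_L^{-1/4})$. Part (a) needs no smoothness, at the price of almost sure error bounds. Its range $H^{-1/2}$ is of order $h_L^{-1/(2+\theta)}$, $L^{1/6}h_L^{-1/3}$ and $h_L^{-(1+\theta)/(4+2\theta)}$ in the three cases of (1). Each is of larger order than $h_L^{-1/3}$, and by (b) none can be improved.

**Remark 2.** Projecting each $X_\ell$ onto $[-1,1]$ preserves Assumption 2. If the support is known, this raises the logarithmic threshold of Theorem 1 to at least the polynomial one of Theorem 2.

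### 4.3. Errors that vanish at the end points

**Assumption 3.** *The density $\rho$ is continuous on $[-1,1]$. The $X_\ell$ take values in $[-1,1]$ and have uniformly bounded densities. There are $\kappa\in[0,1)$ and $c,C>0$ such that for $\ell\ge2$:*

1. *$|X_\ell-X_{\ell-1}|\le Ch_\ell^{1-\kappa}(1-X_\ell^2)$ almost surely;*
2. *$\mathbb P\big(1-X_\ell^2\le Ch_\ell^\kappa,\ |X_\ell-X_{\ell-1}|\ge ch_\ell\big)\ge ch_\ell^\kappa$.*

In words, the corrections reach their full size $h_\ell$ at a distance of order $h_\ell^\kappa$ from an end point.

Enumerate the sampled pairs on levels $2,\dots,L$ by one index $i$. If pair $i$ lies on level $\ell$ and has fine and coarse values $x_i$ and $y_i$, put
$$S_i=\Gamma\,\frac{M_\ell\,\rho(x_i)(1-x_i^2)}{|x_i-y_i|}\in(0,\infty],\qquad S=\min_iS_i .$$

**Theorem 3.** *Suppose that Assumptions 1, 2 and 3 hold, and use the sample sizes (1). Let $k$ be the least positive integer with $k\theta/2>1-\theta-\kappa$, and let $Q=\max(M^{1/(a+\kappa)},Mh_L^{\theta+\kappa})$.*

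*(a) We have $S\asymp_{\mathbb P}Q$ and*
$$\frac1k-o_{\mathbb P}(1)\le\frac{R_*^2}S\le1+o_{\mathbb P}(1).$$
*In particular, $R_*^2/S\to1$ in probability if $\theta>\frac23(1-\kappa)$.*

*(b) Suppose also that $\kappa=0$, $\theta<1$, $2/\theta\notin\mathbb N$, and that*
$$Y_\ell:=\frac{X_\ell-X_{\ell-1}}{h_\ell\,\rho(X_\ell)(1-X_\ell^2)}\to Y\quad\text{in }L^\infty(\mathbb P).$$
*Then $k=\lfloor2\beta/\gamma\rfloor-1$ and, in probability,*
$$\frac{R_*^2}{S}\to\frac1k,\qquad\frac{h_LR_*^2}{M_L}\to\frac{4\sqrt3\,\pi}{k\,\|Y\|_{L^\infty}}.$$

*Proof.* We single out the pairs with small $S_i$. We show that the other samples reproduce $\rho$, and that at most $k$ of the exceptional pairs can act together.

*Step 1: scales.* Let $\ell_*$ be the largest $\ell\le L$ with $M_\ell h_\ell^\kappa\ge1$. Write $h_*$ and $M_*$ for its parameters, and put
$$n_*=M_*h_*^\kappa,\qquad\lambda=(M_*h_*)^{1/2}.$$
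If $\ell_*<L$, then $n_*\asymp1$. Considering $\ell_*<L$ and $\ell_*=L$ separately shows that $Q\asymp n_*/h_*$.

If $\theta+\kappa<1$, then $\ell_*=L$, $n_*\asymp h_L^{\theta+\kappa-1}$ and $\lambda\asymp h_L^{\theta/2}$. Otherwise $n_*\lesssim L$ by (1), and we use $\lambda^2=n_*h_*^{1-\kappa}$. In either case, by the choice of $k$,
$$h_*+\lambda+n_*\lambda^k\lesssim M^{-c}\quad\text{for some }c>0.\tag{9}$$

Assumptions 2 and 3 give two bounds for a pair on level $\ell$:
$$S_i\gtrsim M_\ell h_\ell^{\kappa-1}\asymp Q\,(h_\ell/h_*)^{\theta+\kappa},\qquad S_i\gtrsim M_\ell(1-x_i^2)/h_\ell.\tag{10}$$
For small $s$, the first bound excludes $S_i<sQ$ on the levels $\ell\le\ell_*$. By the second, the expected number of such pairs on the remaining levels, if there are any, is $\lesssim sQ\sum_{\ell>\ell_*}h_\ell\lesssim s$.

Conversely, apply condition 2 on level $\ell=\ell_*-m$. With probability at least $1-\exp(-cM_\ell h_\ell^\kappa)$ some pair there has $S_i\le C_mQ$. This probability is close to one for large fixed $m$. Hence $S\asymp_{\mathbb P}Q$.

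*Step 2: strong pairs.* Fix a deterministic sequence $R$ with $R^2\asymp Q$, and a small $\epsilon>0$. Constants in $O(\epsilon)$ depend only on $\theta$ and $\kappa$. Call pair $i$ *strong* if $S_i<M^\epsilon R^2$. By (10), strong pairs occur only on levels with $h_\ell\le h_*M^{2\epsilon/\theta}$. We call these levels *active*, including those with $\ell>L$.

Write $x_i=\cos t_i$ and $y_i=\cos t_i'$. On active levels, condition 1 gives $|x_i-y_i|=o(1-x_i^2)$ uniformly. Its geometric mean with $|x_i-y_i|\lesssim h_\ell$ gives $|x_i-y_i|\lesssim h_\ell^{1-\kappa/2}\sin t_i$. Therefore
$$|t_i-t_i'|=(1+o(1))\frac{|x_i-y_i|}{\sin t_i}\lesssim h_\ell^{1-\kappa/2},\qquad\sum_{\ell\text{ active}}Rh_\ell^{1-\kappa/2}\le\lambda M^{O(\epsilon)}\to0.\tag{11}$$

Put $\omega=M^\epsilon/R$, which tends to zero. By (10), a strong pair has $\sin^2t_i\lesssim M^\epsilon R^2h_\ell/M_\ell$. The density of $t_i$ is $\lesssim\sin t$. Summing over the active levels, we obtain
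$$\sum_i\mathbb P(i\text{ strong})\le n_*M^{O(\epsilon)},\qquad\sum_i\sup_\tau\mathbb P(i\text{ strong},\ |t_i-\tau|\le2\omega)\le\lambda M^{O(\epsilon)}.\tag{12}$$
For small $\epsilon$, the following three statements hold w.h.p.

- **(A)** Every strong pair has $\sin t_i\ge M^\epsilon\omega$.
- **(B)** No strong pair has $k$ other strong pairs within angular distance $2\omega$.
- **(C)** The pair attaining $S$ has no other strong pair within angular distance $2\omega$. Ties are broken by index.

Indeed, (A) fails with probability $\lesssim M^{O(\epsilon)}M_*/R^2\asymp M^{O(\epsilon)}h_*^{1-\kappa}$. By independence and (12), (B) fails with probability at most $n_*\lambda^kM^{O(\epsilon)}$. If (C) fails, some strong pair $i$ lies within $2\omega$ of the minimizer among all pairs other than $i$. That minimizer is independent of pair $i$, so (12) bounds the probability by $\lambda M^{O(\epsilon)}$. All three bounds tend to zero by (9).

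*Step 3: the other samples.* Write $\nu=\nu^{\rm s}+\nu^{\rm w}$, where $\nu^{\rm s}$ is the contribution of the strong pairs. We claim that
$$\|\nu^{\rm w}-\rho\|_R\to0\quad\text{in probability.}\tag{13}$$
First, for $x,y\in(-1,1)$,
$$\frac{|\phi_j(x)-\phi_j(y)|}{\Delta_j}\lesssim\frac{R^2|x-y|}{1-x^2}.$$
If $|x-y|\le(1-|x|)/2$, this follows from the second bound in (5). Otherwise it follows from $|\phi_j|/\Delta_j\lesssim R^2$.

Thus a pair that is not strong contributes $O(R^2/S_i)=O(M^{-\epsilon})$ to $\nu^{\rm w}(\phi_j)/\Delta_j$. A sample on level $1$ contributes $O(R^2/M)=O(h_*^{\theta+\kappa})=O(M^{-\epsilon})$. Because the densities are bounded, the absolute means of all these independent contributions sum to $O(L)$. Their variances therefore sum to $O(LM^{-\epsilon})$. Bernstein's inequality gives
$$\mathbb P\Big(\max_j|(\nu^{\rm w}-\mathbb E\nu^{\rm w})(\phi_j)|/\Delta_j>M^{-\epsilon/4}\Big)\lesssim R\exp(-cM^{\epsilon/2}/L)\to0 .$$

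For the mean we have
$$(\rho-\mathbb E\nu^{\rm w})(\phi_j)=\mathbb E\nu^{\rm s}(\phi_j)+\sum_{\ell>L}\mathbb E\delta_\ell\phi_j .$$
On active levels, (4) and (11) give $\mathbb E|\delta_\ell\phi_j|\lesssim Rh_\ell^{1-\kappa/2}\Delta_j$. So the last display is $o(\Delta_j)$, uniformly in $j$. Now (6) yields (13).

*Step 4: existence.* We work on the events (A)-(C). Let $w(t)=\rho(\cos t)\sin t$, so that $\rho(f)=\int_0^\pi Fw\,dt$ for $F(t)=f(\cos t)$. By (11), a strong pair contributes to $\nu(f)$ the amount
$$\frac{F(t_i)-F(t_i')}{M_\ell}=\pm(1+o(1))\frac{\Gamma w(t_i)}{S_i}F'(\zeta_i),\qquad|\zeta_i-t_i|=o(1/R),\tag{14}$$
where the sign is that of $t_i-t_i'$. By (A) and the uniform continuity of $\rho$, we have $w=(1+o(1))w(t_i)$ on the arc $J_i=[t_i-\omega,t_i+\omega]\subset(0,\pi)$. All these $o$-terms are uniform.

Let $f\in\mathcal P_R$ be nonnegative on $[-1,1]$, and let $\eta>0$. Choose a Schwartz function $\chi$ of type $\eta$ with $0\le\chi\le\chi(0)=1$. Lemma 5, applied to $F(t)\chi(R(t-\zeta_i))$, gives
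$$|F'(\zeta_i)|\le\frac{(1+\eta)^2R^2}\Gamma\int_{J_i}F\,dt+O(M^{-\infty})\|f\|_\infty ,$$
where $O(M^{-\infty})$ decays faster than every power of $M$.

By (B), each $t$ lies in at most $k$ arcs. By (3), $\|f\|_\infty\lesssim R^2\rho(f)$. Summing (14) and using (13), we find that w.h.p., for all such $f$ simultaneously,
$$\nu(f)\ge\big(1-\eta-(1+\eta)^3kR^2/S\big)\rho(f).$$
By Lemma 1, for every $\eta'>0$,
$$\mathbb P\big(kR^2\le(1-\eta')S,\ R_*<R\big)\to0.\tag{15}$$

*Step 5: nonexistence.* Let $\tau$ be the angle $t_i$ of a strong pair. Take $v$ from Lemma 5, or its reflection $v(-\,\cdot)$, so that $v(0)v'(0)$ and $t_i-t_i'$ have opposite signs. Put $f=v_\tau^2\in\mathcal P_R$.

By (A), $F(t)=v(R(t-\tau))^2+O(M^{-\infty})$ on $[0,\pi]$, and the corresponding relation holds for the derivatives. Hence $\rho(f)=(1+o(1))w(\tau)/R$. By (14), each strong pair $i'$ of the same orientation with $|t_{i'}-\tau|=o(1/R)$ contributes at most
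$$-(1-\eta-o(1))\frac{R^2}{S_{i'}}\,\rho(f).\tag{16}$$
The strong pairs at distance greater than $2\omega$ from $\tau$ contribute $O(M^{-\infty})=o(\rho(f))$ in total. The estimate (13) is uniform in $f$, so $\nu^{\rm w}(f)=(1+o_{\mathbb P}(1))\rho(f)$ although $f$ depends on the samples.

If $S<R^2$, the pair attaining $S$ is strong. Apply the construction to it. By (C), w.h.p. on this event,
$$\nu(f)\le\big(1+\eta-(1-2\eta)R^2/S\big)\rho(f).$$
Therefore, for every $\eta'>0$,
$$\mathbb P\big(R^2\ge(1+\eta')S,\ R_*\ge R\big)\to0.\tag{17}$$
Apply (15) and (17) to the finitely many sequences $R=\lceil(1+\eta')^j\sqrt Q\rceil$ with $|j|\le j_0$. Since $S\asymp_{\mathbb P}Q$, letting $j_0\to\infty$ and $\eta'\to0$ proves (a).

*Step 6: clusters.* In case (b), put $\Lambda=\|Y\|_{L^\infty}$, which is positive by condition 2. Let $S_0=\Gamma M_L/(h_L\Lambda)$. On level $\ell$ we have $S_i=\Gamma M_\ell/(h_\ell|Y_\ell|)$, evaluated at the sample. Moreover $M_\ell/h_\ell\ge Mh_\ell^\theta$ and $M_L/h_L=(1+o(1))Mh_L^\theta$. The $Y_\ell$ are uniformly bounded and $\|Y_\ell\|_{L^\infty}\to\Lambda$, so $S\ge(1-o(1))S_0$.

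For one choice of sign, the event $E=\{\pm Y>(1-\eta)\Lambda\}$ has positive probability. For large $L$, the pairs of level $L$ in $E$ are strong, have the same orientation, and satisfy $S_i\le S_0/(1-2\eta)$. Since $M_L\to\infty$, it follows that $S/S_0\to1$ in probability.

Divide $[0,\pi]$ into $J=\lceil RM^\epsilon\rceil$ equal cells. Consider only the first $P$ samples on level $L$, where $P$ is an independent Poisson variable of mean $M_L/2$; w.h.p. $P\le M_L$. The numbers of these samples that lie in $E$ and have their angle in the respective cells are independent Poisson variables. Their means satisfy $\mu_j\lesssim M_L/J\to0$ and $\sum_j\mu_j\asymp M_L$. By convexity, the probability that no cell contains $k$ of them is at most
$$\exp\Big(-c\sum_j\mu_j^k\Big)\le\exp(-c'M_L^kJ^{1-k}).$$

Here $M_L^kJ^{1-k}\asymp h_L^{\theta-1+(k-1)\theta/2}M^{-(k-1)\epsilon}$. The minimality of $k$ and $2/\theta\notin\mathbb N$ give $(k-1)\theta/2<1-\theta$. So this quantity tends to infinity for small $\epsilon$, and w.h.p. some cell contains $k$ such pairs.

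Let $\tau$ be the angle of one of them. By (B) there is no further strong pair within $2\omega$ of $\tau$. Adding the $k$ contributions (16) gives (17) with $S_0/k$ in place of $S$. Together with (a), this proves (b). □

## 5. Examples

### 5.1. Three hierarchies with the same rates

Let $X$ be uniform on $[-1,1]$, $h_\ell=2^{-\ell}$ and $\gamma/\beta=3/5$. The following hierarchies have the same rates, sample sizes and cost.

| $X_\ell$ | Result | Size of $R_*$ in probability |
|---|---|---|
| $X+h_\ell$ | Theorem 1, $b=3/2$ | asymptotic to $\ln M/(2\operatorname{arcosh}\frac32)$ |
| $(1-h_\ell)X$ | Theorem 2(b) | of order $M^{5/26}$ |
| $X+\frac12h_\ell(1-X^2)$ | Theorem 3(b), $k=2$ | asymptotic to $(2\sqrt3\,\pi M_L/h_L)^{1/2}\asymp M^{7/20}$ |

In the last row, $X\mapsto X_\ell$ fixes $\pm1$ and has derivative at least $\frac12$. Also $1-X_\ell^2=(1+O(h_\ell))(1-X^2)$ and $X_\ell-X_{\ell-1}=-\frac12h_\ell(1-X^2)$. So Assumption 3 holds with $\kappa=0$, and $Y=-1$.

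### 5.2. A synthetic problem of Bierig and Chernov

The first test problem in [3, Section 5.1] has $\rho(x)=1/((x+2)\ln3)$ and $X_\ell=F_\ell^{-1}(Z)$. Here $Z$ is uniform on $[0,1]$, and $F_\ell$ is the piecewise linear interpolant of the distribution function on a uniform mesh with $N_\ell=2^{\ell+1}$ cells. The rates are $\beta=\gamma=4$, so $h_\ell=N_\ell^{-2}$. Assumption 2 follows from the usual interpolation error bound.

Since $|\rho'|\asymp1$, the difference $F_\ell-F_{\ell-1}$ is a hat function of height $\asymp h_\ell$ on every coarse cell. From $F_\ell(X_\ell)=F_{\ell-1}(X_{\ell-1})$ we obtain
$$|X_\ell-X_{\ell-1}|\asymp|(F_\ell-F_{\ell-1})(X_\ell)|\asymp h_\ell^{1/2}\operatorname{dist}(X_\ell,\text{coarse nodes}).$$
The points $\pm1$ are nodes, so Assumption 3 holds with $\kappa=\frac12$. Theorem 3(a) gives $R_*\asymp_{\mathbb P}M^{1/5}$ and $R_*^2/S\to1$ in probability.

## 6. Conclusions and discussion

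Under Assumptions 1 and 2 and with the standard sample sizes, hierarchies with identical MLMC rates can admit logarithmically or polynomially many moments. Every proof of nonexistence above exhibits the square of a polynomial with negative estimated mean. The same thresholds therefore hold for positive definiteness of the estimated Hankel matrix $(\nu(x^{i+j}))_{0\le i,j\le R/2}$, and enlarging $I$ does not move them. Projecting the samples onto a known support does remove the logarithmic barrier.

The three classes do not exhaust all hierarchies. We have not determined $R_*$ for overshooting levels with atoms, for errors controlled only in mean square, or for densities that vanish at the ends of their support. The limiting constant in Theorem 3(b) at integer values of $2\beta/\gamma$ also remains open.
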